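# Perfect Parity for Pacing in Auction Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Advertisers who recruit survey respondents or run outreach campaigns want their impressions to follow a target distribution over $m$ user categories. The parity ray regularizer of Celli, Colini-Baldeschi, Kroer and Sodomka brings the final histogram of a budget-constrained bidder close to such a target. We ask whether the impressions can be an actual *random sample* from the target. That is, the categories of successive wins should be exactly i.i.d. with the target law, whatever the unknown distribution of values, prices and categories. We call this *perfect parity*.

The obvious way to obtain it loses a factor $m$ in reward. We show that this loss is unnecessary. Throttling each category by its target share divided by its empirical win rate, measured on a randomized clock, gives perfect parity at asymptotically the full rejection-sampling rate. Its overhead is optimal including the leading constant: when all impressions are free and the population equals the target, it skips asymptotically twice as many as the optimum in hindsight, and no algorithm with perfect parity does better. Combining this throttle with dual descent, we obtain perfect parity and the optimal $O(\sqrt T)$ regret in $T$ second-price auctions, under a hard budget and with prices observed only upon winning.

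## 1 Introduction

Internet advertising platforms bid on behalf of advertisers through proxy bidders, which pace each budget over many auctions. A proxy bidder that only maximizes utility buys whichever users offer the best value for money, and the resulting audience can be badly skewed. This matters when ads are used to recruit participants for a survey or a civic process [12].

Celli et al. [9] address the problem by penalizing the distance between the vector of impression counts and the *parity ray*, the set of multiples of a target distribution. They obtain $O(\sqrt T)$ regret for the penalized objective. Their guarantee, like those of the surrounding literature [3, 5, 17, 19], concerns the counts at the end of the campaign. (Appendix A discusses earlier work in more detail.)

Their first motivating application, however, is sampling for surveys, and a sequence with the right histogram need not be a sample. A feedback controller starts out biased and then corrects itself, so its wins are in general neither identically distributed nor independent. For example, if the algorithm of [9] starts from zero multipliers and impressions are free and valuable, its first win follows the platform's population, whatever the target. Such effects matter when an offer goes to the first users reached, or when a sequential test is applied to the incoming data. This suggests a question that does not appear to have been studied: *can a bidder who does not know the market make the categories of its wins exactly i.i.d. from the target, and still pace with optimal regret?*

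Exactness alone is easy. The bidder can draw a category from the target, wait until it wins an impression of that category, and repeat. This *draw-and-wait* method ignores all other categories while it waits, and has linear regret. Rejection sampling is efficient, but it needs the win rates, which are unknown.

**Our contributions.** We answer the question affirmatively.

- We introduce the *ratio throttle*. It makes the won categories exactly i.i.d. from the target for any fixed bidding rule with positive win rates. It needs only a $1+O(K^{-1/2})$ factor more auctions to collect $K$ wins than rejection sampling with known rates (Theorem 1).
- We prove a lower bound for all algorithms with perfect parity, which the ratio throttle matches including the constant (Theorem 2).
- We give a pacing algorithm with perfect parity and $O(\sqrt T)$ regret for every input distribution (Theorem 3). It allows arbitrary correlation between values, prices and categories, never sees the price of a lost auction, and updates its bidding rule $O(\log T)$ times in expectation.

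## 2 Pacing and throttling for auction markets

A bidder takes part in $T$ second-price auctions. Auction $t$ is described by $z_t=(v_t,p_t,c_t)\in[0,1]^2\times[m]$: a value, a price (the highest competing bid), and a category. The inputs are i.i.d. from an unknown distribution $P$, under which category $c$ has probability $\pi_c$.

The bidder sees $(v_t,c_t)$ and either abstains or bids $b_t$. It wins, written $x_t=1$, if $b_t\ge p_t$, and only then does it pay and observe $p_t$. In particular, a bid of $1$ always wins. Total payments may not exceed $\rho T$, where $\rho\in(0,1]$.

A *bidding rule* is a randomized map from $(v,c)$ to a bid. The main example is the double-paced bid $(v-\lambda_c)/(1+\mu)$ of [9]. We identify a rule with its probability $y(z)$ of winning input $z$. For any measurable $y$ with values in $[0,1]$, define its utility, spend and win rates by
$$
U(y)=\int(v-p)\,y\,dP,\qquad S(y)=\int p\,y\,dP,\qquad w(y)=\int e_c\,y\,dP\in\mathbb R^m_{\ge0},
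$$
where $e_c$ is the $c$-th unit vector.

*Throttling*, or probabilistic pacing, enters an auction of category $c$ only with some probability $q_c$. Fix a target distribution $\hat x$ on $[m]$ with positive entries, where $m\ge2$. For $w\in\mathbb R^m_{\ge0}$, write
$$
|w|=\sum_c w_c,\qquad \gamma(w)=\min_c \frac{w_c}{\hat x_c},\qquad \operatorname{exc}(w)=|w|-\gamma(w).
$$
A bidder who knew $w$ could take $q_c=\gamma(w)\hat x_c/w_c$. This is rejection sampling. It wins at rate $\gamma(w)$ and discards the *excess* $\operatorname{exc}(w)$, which vanishes exactly on the parity ray $\{\gamma\hat x:\gamma\ge0\}$.

## 3 Problem description

Let $W=\sum_{t\le T}x_t$ be the number of wins.

**Definition 1 (Perfect parity).** An algorithm has *perfect parity* if, for every $P$, there is an infinite i.i.d. sequence $Y_1,Y_2,\dots$ with law $\hat x$, possibly on an enlarged probability space, such that the $k$-th win has category $Y_k$ for all $k\le W$.

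The campaign thus delivers an initial segment of a true sample. In particular, any sequential test of the hypothesis "the categories are i.i.d. from $\hat x$" raises an alarm with at most its nominal probability.

The reward is $\mathrm{Rew}(P)=\mathbb E\sum_t(v_t-p_t)x_t$. The baseline is the best allocation in hindsight on the parity ray:
$$
\mathrm{Opt}(P)=\mathbb E\max_{x\in[0,1]^T}\Big\{\sum_t(v_t-p_t)x_t:\ \sum_tp_tx_t\le\rho T,\ \ \operatorname{exc}\Big(\sum_tx_te_{c_t}\Big)=0\Big\}.
$$
Two constants of the target appear throughout:
$$
A=\sum_c\frac1{\hat x_c},\qquad \kappa=\mathbb E\max_c\frac{\zeta_c}{\sqrt{\hat x_c}}>0,
$$
where the $\zeta_c$ are independent standard normals. For the uniform target, $\kappa\sim\sqrt{2m\ln m}$ as $m\to\infty$.

The next result relates this baseline to that of [9], which replaces the ray constraint by the term $TR(\frac1T\sum_tx_te_{c_t})$ in the objective. All proofs are in Appendix B.

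**Proposition 1.** *Let $R(\bar x)=-L\min_{\gamma\in[0,1]}\|\bar x-\gamma\hat x\|$ be the parity ray regularizer for an $\ell_p$ norm, with weight $L$.*

1. *If $L\ge2A$, the regularized optimum in hindsight equals $\mathrm{Opt}(P)$.*
2. *An algorithm with perfect parity pays an expected penalty of at most $2L\sqrt{mT}$, and satisfies $\mathrm{Rew}(P)\le\mathrm{Opt}(P)+2\sqrt{AT}$.*

Definition 1 assumes i.i.d. inputs and lets the length $W$ depend on the sample. Neither feature can be removed cheaply. Let $P_0$ be the instance with $v=1$, $p=0$ and $\pi=\hat x$. Here $\mathrm{Opt}(P_0)\sim T$, while draw-and-wait earns about $T/m$.

**Proposition 2.** *Suppose that the property in Definition 1 holds either (i) for every deterministic input sequence, or (ii) for every $P$, with $W$ independent of $(Y_k)$. Then $\mathrm{Rew}(P_0)\le(1+o(1))T/m$.*

## 4 Ratio throttle

The bidder keeps a private clock. It draws independent standard exponential gaps, and treats auction $t$ as occurring at the sum $\tau_t$ of the first $t$ gaps. Auctions then form a Poisson process of rate one. From now on, "time" refers to this clock.

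If category $c$ is entered with probability $q_c(\tau)$ at time $\tau$, its *exposure* is $s_c=\int q_c\,d\tau$. Let $k_c$ be its number of wins.

> **Algorithm 1: Ratio throttle**
>
> **Input:** a bidding rule $y$ and a number of wins $K$.
>
> Set $s=k=0$. Until $K$ auctions have been won, bid by $y$ with the following participation probabilities.
>
> 1. *Warm-up.* While some $k_c=0$: draw $Y\sim\hat x$ and use $q=e_Y$ until the next win.
> 2. Afterwards, at all times, use
> $$q_c=\frac{\hat x_c\,s_c/k_c}{\max_d\ \hat x_d\,s_d/k_d},\qquad \frac{ds_c}{d\tau}=q_c. \tag{1}$$

Since $k_c/s_c$ is the empirical win rate, (1) is rejection sampling with estimated rates. Each estimate has a relative error of order $k_c^{-1/2}$, so one would expect only an approximate sample. The sample is in fact exact.

**Theorem 1.** *Suppose all entries of $w=w(y)$ are positive, and let $\gamma=\gamma(w)$. On an infinite sequence of auctions, Algorithm 1 terminates almost surely, and the categories of its $K$ wins are i.i.d. with law $\hat x$. Its duration $\ell_K$, whose mean equals the expected number of auctions that go by, satisfies*
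$$
\gamma\,\mathbb E\ell_K\le K+\sqrt{8AK}+mA\qquad\text{and}\qquad\gamma\,\mathbb E\ell_K\le K+(2\kappa+o(1))\sqrt K .
$$
*The $o(1)$ term, as $K\to\infty$, depends only on $\hat x$.*

The reason is scale invariance. After a change of time common to all categories, (1) makes $\log s_c$ grow at speed $\hat x_c/k_c$. The order of the wins therefore depends only on the *ratios* between exposures at consecutive wins of a category. The unknown rate $w_c$ cancels from these ratios, and the factor $1/k_c$ turns their logarithms into i.i.d. exponential waiting times.

The second-order term in Theorem 1 cannot be improved by any method.

**Theorem 2.** *As $T\to\infty$, we have $\mathrm{Opt}(P_0)=T-(\kappa+o(1))\sqrt T$. Every family of algorithms with perfect parity, one for each horizon, satisfies*
$$
\mathrm{Rew}(P_0)\le T-(2\kappa-o(1))\sqrt T .
$$
*This bound is attained by Algorithm 1 with the constant bid $1$ and $K=T$, stopped at the horizon or when less than one unit of budget remains.*

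A bidder who knew that the instance was $P_0$ could accept everything. The loss $2\kappa\sqrt T$ is therefore entirely the cost of being correct on nearby instances too. The proof shows that this forces the imbalance of the wins to be asymptotically independent of the imbalance of the arrivals, so the skipped auctions must absorb the latter.

## 5 Online allocation algorithm

It remains to learn a good bidding rule. We first bound $\mathrm{Opt}(P)$ by duality. Let
$$
\Lambda=\sup\{U(y):S(y)\le\rho,\ \operatorname{exc}(w(y))=0\},\qquad 
\Theta=[0,1/\rho]\times\operatorname{co}\{2(\mathbf 1-e_c/\hat x_c):c\in[m]\}.
$$
The set $\Theta$ contains $0$. Put $r=\max_{\theta\in\Theta}\|\theta\|_2$. For $\theta=(\mu,\lambda)\in\Theta$, define
$$
g_\theta(z)=v-(1+\mu)p-\lambda_c,\qquad \mathcal L(y,\theta)=\int g_\theta\,y\,dP+\mu\rho,\qquad D(\theta)=\int g_\theta^+\,dP+\mu\rho,
$$
where $a^\pm=\max\{\pm a,0\}$. Finally, let
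$$
F(y)=\min_{\theta\in\Theta}\mathcal L(y,\theta)=U(y)-\tfrac1\rho\,(S(y)-\rho)^+-2\operatorname{exc}(w(y)). \tag{2}
$$

**Lemma 1.** *We have $\mathrm{Opt}(P)\le T\Lambda$ and $0\le\Lambda\le\min_c\pi_c/\hat x_c\le1$. Moreover, $F(y)+\operatorname{exc}(w(y))\le\Lambda\le D(\theta)$ for all $y$ and all $\theta\in\Theta$.*

The dual descent of [9] changes its bids after every auction, whereas Theorem 1 needs a fixed rule. We therefore work in epochs, and replay dual descent on the wins of each epoch after it ends. For those wins to be informative about other bids, we perturb the double-paced bid to
$$
b=\frac{v-\lambda_c+\xi}{1+\mu},\qquad \Pr[\xi\ge a]=\frac{\epsilon}{\epsilon+a}\quad(a\ge0). \tag{3}
$$
This rule wins input $z$ with probability $\phi_{\theta,\epsilon}(z)=\epsilon/(\epsilon+g_\theta^-(z))$. An average of such rules is played by picking one of them uniformly at each auction.

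> **Algorithm 2: Pacing with perfect parity**
>
> Stop for good after $T$ auctions, or when less than one unit of budget remains.
>
> Set $y_0=\phi_{0,r}$. In epoch $j=0,1,\dots$, let $n=4^j$ and $\epsilon=r2^{-j}$, and let $\bar s_c$ be the total exposure of category $c$ to $y_j$ in this epoch.
>
> 1. **Sampling.** Run Algorithm 1 with rule $y_j$ and $K=1,2,4,\dots$, each time from scratch. Move on when a run ends at least $n$ time units into the epoch.
> 2. **Completion.** While $\min_c\bar s_c<n$: draw $Y\sim\hat x$, and enter exactly the auctions of category $Y$ until one is won. Bid by $y_j$ as long as $\bar s_Y<n$, and bid $1$ otherwise.
> 3. **Dual variables update.** Let $\mathcal Z_i$ collect the inputs won by $y_j$ while the exposure $\bar s_c$ of their category was in $(i-1,i]$. Set $\theta_1=0$ and, for $i=1,\dots,n$,
> $$\hat d_i=(\rho,0)-\sum_{z\in\mathcal Z_i}\frac{\phi_{\theta_i,\epsilon/2}(z)}{y_j(z)}\,(p,e_c),\qquad\theta_{i+1}=\operatorname{Proj}_\Theta\Big(\theta_i-\frac\epsilon8\,\hat d_i\Big).$$
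> Set $y_{j+1}=\frac1n\sum_{i=1}^n\phi_{\theta_i,\epsilon/2}$.

The algorithm never abandons one run for another, because switching at a time that depends on the exposures could bias the next win. The completion step ensures that every category supplies a full data set, however heavily it was throttled.

### 5.1 Regret bound

The next two lemmas concern Algorithm 2 run without stopping, when all $\pi_c$ are positive. The letter $C$ denotes constants that depend only on $\hat x$ and $\rho$.

Let $\bar D_j$ be the average of $D$ over the dual points that define $y_j$, and let $G_j=\bar D_j-F(y_j)$. By Lemma 1, this duality gap bounds both $\Lambda-F(y_j)$ and the excess of $y_j$.

**Lemma 2.** *For every $j$, $\ \mathbb EG_j\le72\,r\,2^{-j}$.*

The importance weights in Step 3 can be of order $2^j$. The lemma holds because their variance is bounded in terms of the gaps themselves.

Let $y^\tau(z)$ be the probability, throttling included, that input $z$ is won if it arrives at time $\tau$. The *loss* of a period is the integral over it of the nonnegative *loss rate* $\Lambda-F(y^\tau)$.

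**Lemma 3.** *Given the history at the start of epoch $j$, the expected loss of that epoch is at most $C(4^jG_j+2^j)$.*

Summing over epochs gives the main result.

**Theorem 3.** *Algorithm 2 has perfect parity and never exceeds the budget. For every $P$ and every $T\ge1$,*
$$
\mathrm{Opt}(P)-\mathrm{Rew}(P)\le C\sqrt T .
$$

Together with Theorem 2, this shows that the minimax regret under perfect parity is $\Theta(\sqrt T)$. By Proposition 1, Algorithm 2 also has $O(\sqrt T)$ regret for the parity-regularized objective of [9], for any fixed weight $L\ge2A$.

## 6 Perfect parity within a paced-auction framework

Algorithm 2 interacts with the market only through bids and participation decisions. It uses only the bidder's own wins, so a proxy bidder can run it without coordination. Between wins, (1) has the explicit solution (4) given in Appendix B. As usual in exact simulation, we assume exact real arithmetic and exact random draws.

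The guarantee has three limits. Perfect parity concerns the chosen breakdown, and within a category users are still selected by value and price. Each user must have one observed category, as in the experiments of [9], whose model also allows fractional types. Finally, we determine the sharp constant on $P_0$, while Theorem 3 is optimal only in its dependence on $T$.

## Appendix A. Related works

Dual methods give $O(\sqrt T)$ regret for budget pacing [4] and for allocation with concave non-separable objectives [3, 5]. Ma et al. [17] obtain logarithmic regret under a second-order growth condition, and Molina et al. [19] treat categories that are not directly observed. These works control aggregate quantities, and not the joint law of the accepted sequence.

Two papers are closest to ours:

- Celli et al. [9] introduced the setting, the parity ray and double pacing. For sufficiently strong regularizers we keep their order of regret and add an exact distributional guarantee.
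- Huber [13] embeds coin flips in a Poisson process to obtain an estimate whose relative error has a law that does not depend on the coin. Our private clock is his device. We use it to steer several streams at once, while the estimates are being updated from the sample they select.

There is also a long line of work on exact simulation from unknown sources, including randomness extraction [21, 11] and Bernoulli factories [15, 10]. There the output is *computed* from the input, whereas a bidder must *select* a subsequence of it online. Approximate rejection sampling [7, 22] does select, but it assumes that likelihood ratios are available, at least up to a constant.

Several of our tools are classical. The independence of ratios of Poisson points goes back to Malmquist [18], and is equivalent to the representation of the Yule process by a Poisson process in logarithmic time [16]. The lower bound uses an asymptotic form of Basu's theorem [6]. Its factor $2=\int_0^1t^{-1/2}dt$ was suggested by the transform $B_t-\int_0^t(B_s/s)\,ds$ studied by Jeulin and Yor [14]. The perturbation (3) is a form of inverse-gap weighting [1]. Bounding importance weights by regret across epochs follows [2, 23], and the dual update is stochastic approximation for saddle points [20].

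## Appendix B. Omitted proofs

Throughout, $N(i)$ is the count vector of $Y_1,\dots,Y_i$.

### B.1 The baseline and the definition

**Proof of Proposition 1.** Take a budget-feasible allocation with count vector $w$. Scaling each category down to the point $\gamma(w)\hat x$ removes mass $\operatorname{exc}(w)$. This does not increase spend, and it loses at most $\operatorname{exc}(w)$ utility. We call this operation *trimming*.

For every $\gamma$, the vector $\mathbf 1-e_c/\hat x_c$ is orthogonal to $\gamma\hat x$. Hence
$$
\operatorname{exc}(w)=\max_c\langle\mathbf 1-e_c/\hat x_c,\ w-\gamma\hat x\rangle\le2A\|w-\gamma\hat x\|_\infty .
$$
For $L\ge2A$, trimming therefore costs at most the penalty it removes. This proves the first claim.

For the second, let $M_c=\max_{i\le T}|N_c(i)-i\hat x_c|$. Doob's inequality gives $\mathbb EM_c^2\le4T\hat x_c$. The penalty is at most $L\|N(W)-W\hat x\|_1\le L\sum_cM_c$, which has mean at most $2L\sqrt{mT}$. Also, $\operatorname{exc}(N(W))\le\max_cM_c/\hat x_c$, which has mean at most $(\sum_c\mathbb EM_c^2/\hat x_c^2)^{1/2}\le2\sqrt{AT}$. Trimming the algorithm's allocation finishes the proof. ∎

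**Proof of Proposition 2.** Take $v=1$ and $p=0$ throughout, so that the reward is $\mathbb EW$.

(i) Given the input, $(Y_k)$ is i.i.d. with law $\hat x$, so it is independent of the input. Since $Y_1,\dots,Y_W$ is a subsequence of $c_1,\dots,c_T$, the number $W$ is at most the number of terms of $(Y_k)$ matched greedily by round $T$. Under $P_0$, the gaps between greedy matches are i.i.d. with mean $\sum_c\hat x_c/\hat x_c=m$. The elementary renewal theorem gives the claim.

(ii) Fix $c$ and $k$. Give category $c$ probability $\delta$, split the rest equally, and let $\delta\to0$. By independence,
$$
\Pr[W\ge k]\,\hat x_c^k=\Pr[W\ge k,\ Y_1=\dots=Y_k=c]\le\tbinom Tk\delta^k .
$$
If some input with fewer than $k$ arrivals of category $c$ gave $W\ge k$ with positive probability, the left side would be $\Omega(\delta^{k-1})$, a contradiction. So $W$ never exceeds the number of arrivals of any category. Under $P_0$, this gives $\mathbb EW\le T\min_c\hat x_c\le T/m$. ∎

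### B.2 Preliminaries

*Categories of probability zero.* For the guarantees of our algorithms at a fixed horizon, we may assume that all $\pi_c$ are positive. Indeed, such distributions are dense in total variation, and $\mathrm{Opt}$, $\mathrm{Rew}$ and the law of the won sequence are continuous in $P$. The joint laws of the won categories and $(Y_1,\dots,Y_T)$ live on a finite set, so the couplings of Definition 1 have a limit point.

*Compensation.* For a nonnegative predictable process $f$, we have $\mathbb E\sum_tf(\tau_t)=\mathbb E\int f(\tau)\,d\tau$. In particular, the expected number of auctions up to a stopping time is the mean of that time. Likewise, the expected number of wins is the expected integral of $|w(y^\tau)|$.

*Streams.* A *stream* $i$ is a pair consisting of a bidding rule and a category. Let $\nu_i$ be the measure $y\,dP$ for that rule, restricted to that category. Suppose that, from a stopping time on, the bidder uses finitely many streams, chosen at that time. It uses stream $i$ with probability $q_i(\tau)$ on an auction of the corresponding category, where $q_i(\tau)$ depends only on $\tau$, the earlier wins with their times, and a fresh private seed. The following is a case of the random time change theorem [8].

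**Lemma 4.** *Given the past, the seed and the wins have the same joint law as in the following model. Each stream has a Poisson process $\Pi_i$ of pairs $(s,z)$ with intensity $ds\otimes\nu_i$. These processes are independent of each other and of the seed. Input $z$ is won when the exposure $\int q_i\,d\tau$ reaches $s$.*

*Proof.* Fix the seed and the wins so far, the last of them at time $\tau'$. Until the next win, $q$ is deterministic. By Poisson thinning, the next win occurs in $d\tau$, in stream $i$, with input in $dz$, with probability
$$
q_i(\tau)\,\nu_i(dz)\,\exp\Big(-\sum_l|\nu_l|\int_{\tau'}^\tau q_l\Big)\,d\tau,
$$
where $|\nu_l|$ is the total mass of $\nu_l$. In the model, the unexplored parts of the $\Pi_l$ are again independent Poisson processes, by memorylessness, so the same formula holds. Induct on the number of wins. ∎

### B.3 The ratio throttle

**Proof of Theorem 1.** Run the algorithm forever; the run with $K$ wins is an initial segment. By Lemma 4, the $k$-th win of category $c$ occurs at exposure $\Gamma_{c,k}/w_c$, where $\Gamma_{c,k}$ is the $k$-th partial sum of i.i.d. standard exponentials. These sequences are independent across categories and independent of the warm-up draws.

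**Exactness.** The ratio $\Gamma_{c,k}/\Gamma_{c,k+1}$ is $\mathrm{Beta}(k,1)$ and is independent of $\Gamma_{c,k+1}$. By induction on $k$, the variables
$$
E_{c,l}=l\log(\Gamma_{c,l+1}/\Gamma_{c,l}),\qquad 1\le l<k,
$$
are independent standard exponentials, jointly independent of $\Gamma_{c,k}$.

Condition on the warm-up draws. When the warm-up ends, every $k_c\ge1$ and $s_c=\Gamma_{c,k_c}/w_c$. From then on, introduce a new time $u\ge0$ by $d\tau/du=\max_d\hat x_ds_d/k_d$. Equation (1) becomes $ds_c/du=\hat x_cs_c/k_c$, so that, while $k_c$ stays constant,
$$
s_c(u)=s_c(u')\,e^{\hat x_c(u-u')/k_c}. \tag{4}
$$
Thus category $c$ takes $u$-time $E_{c,k}/\hat x_c$ to go from its $k$-th win to the next, regardless of the other categories. In $u$-time, the wins form independent Poisson processes with rates $\hat x_c$.

Their superposition has rate one, and its labels are i.i.d. with law $\hat x$ and independent of its jump times. The warm-up labels are i.i.d. draws from $\hat x$ up to a stopping time of those draws. Hence the whole sequence is i.i.d.

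**Duration.** Let $Z_c(u)=w_cs_c(u)$. We claim that, given the warm-up draws and the labels and $u$-times of all wins up to $u$, the $Z_c(u)$ are independent with laws $\mathrm{Gamma}(k_c(u))$.

The conditioning factors over categories. Suppose $k_c(u)=k$, and let $u'$ be the $u$-time of the last win of category $c$, or $0$ if it occurred in the warm-up. Put $a=e^{\hat x_c(u-u')/k}$. We condition on some of the $E_{c,l}$ with $l<k$, which are independent of $\Gamma_{c,k}$, and on the event $\Gamma_{c,k+1}>a\Gamma_{c,k}$. The conditional density of $\Gamma_{c,k}$ at $g$ is therefore proportional to $g^{k-1}e^{-g}e^{-(a-1)g}$. So $Z_c(u)=a\Gamma_{c,k}$ is $\mathrm{Gamma}(k)$, as claimed.

For a vector $k$ of positive integers, let $h(k)=\mathbb E\max_c(\Gamma_{c,k_c}/k_c-1)$. Since $\gamma\hat x_c\le w_c$, we have $\gamma\,d\tau/du\le\max_cZ_c/k_c$, whose conditional mean is $1+h(k(u))$. Each holding time in $u$ has mean one and is independent of the labels.

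The warm-up makes at most $A$ draws in expectation, and each takes expected time $\sum_c\hat x_c/w_c\le m/\gamma$. By Wald's identity and Fubini's theorem,
$$
\gamma\,\mathbb E\ell_K\le mA+K+\sum_{i<K}h_i,\qquad h_i=\mathbb E\big[h(N(i));\ \min\nolimits_cN_c(i)\ge1\big].
$$
Bounding the maximum by the Euclidean norm gives $h(k)\le(\sum_c1/k_c)^{1/2}$. For the binomial variable $N_c(i)$,
$$
\mathbb E\Big[\frac1{N_c(i)};\ N_c(i)\ge1\Big]\le\mathbb E\frac2{N_c(i)+1}\le\frac2{(i+1)\hat x_c}.
$$
Hence $h_i\le\sqrt{2A/(i+1)}$. Summing proves the first bound, and with it termination.

For the second bound, let $\Gamma'$ be a copy of $\Gamma$ independent of $N$. Then $\sqrt i\,h_i$ is the mean of
$$
\sqrt i\,\max_c\big(\Gamma'_{c,N_c(i)}/N_c(i)-1\big)\,\mathbf 1\{\min\nolimits_cN_c(i)\ge1\}.
$$
This variable converges in law to $\max_c\zeta_c/\sqrt{\hat x_c}$, and its second moment is at most $2A$. So $\sqrt i\,h_i\to\kappa$, and $\sum_{i<K}h_i=(2\kappa+o(1))\sqrt K$. ∎

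**Proof of Theorem 2.** Let
$$
X^T_b=T^{-1/2}\sum_{t\le bT}(e_{c_t}-\hat x),\qquad b\in[0,1].
$$
Under $P_0$, this converges to a Brownian motion $X$ with covariance $\Sigma=\operatorname{diag}(\hat x)-\hat x\hat x^\top$. The vector $X_b$ has the law of $\sqrt b\,(\sqrt{\hat x_c}\zeta_c-\hat x_c\sum_d\sqrt{\hat x_d}\zeta_d)_c$, so
$$
\mathbb E\max_c(-X_{b,c}/\hat x_c)=\kappa\sqrt b. \tag{5}
$$
The optimum in hindsight is $T-\sqrt T\max_c(-X^T_{1,c}/\hat x_c)$. Since $X^T_1$ has bounded second moments, (5) gives the formula for $\mathrm{Opt}(P_0)$.

For Algorithm 1 we have $\gamma=1$, and $T-W$ is at most the number of auctions skipped before the $T$-th win. That number has mean $\mathbb E\ell_T-T\le(2\kappa+o(1))\sqrt T$.

We turn to the bound for arbitrary algorithms. Pass to a subsequence along which $\mathbb E(T-W)/\sqrt T$ converges to its limit inferior, which we may assume is finite. Fix $0\le a<b\le1$. Let $\sqrt T\,Q^T$ be the count vector of the auctions in $(aT,bT]$ that are not won. It suffices to prove
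$$
\liminf\mathbb E|Q^T|\ge\kappa\,(b-a)/\sqrt b. \tag{6}
$$
Indeed, summing (6) over a partition of $[0,1]$ and refining the partition gives $\kappa\int_0^1b^{-1/2}db=2\kappa$.

The vectors $Q^T$ are tight. Pass to a further subsequence that attains the limit inferior in (6), and along which $(X^T_a,X^T_b,Q^T)$ converges in law to some $(X_a,X_b,Q)$. Then $Q\ge0$, and $\mathbb E|Q|\le\lim\mathbb E|Q^T|<\infty$ by Fatou's lemma.

**The wins have the same limit on nearby instances.** Let $O$ be the count vector of the wins in $(aT,bT]$, and set
$$
V^T=\frac{O-|O|\hat x}{\sqrt T}=X_b^T-X_a^T-Q^T+|Q^T|\,\hat x .
$$
Under $P_0$, it converges, jointly with the vectors above, to $V=X_b-X_a-Q+|Q|\hat x$.

Fix $h\in\mathbb R^m$ with $\langle h,\hat x\rangle=0$. Let $P_h$ be $P_0$ with the category probabilities changed to $\hat x_c(1+h_c/\sqrt T)$. By Taylor expansion, the likelihood ratio of the first $\lfloor bT\rfloor$ inputs is
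$$
\exp\Big(\langle h,X_b^T\rangle-\frac b2\sum_c\hat x_ch_c^2+o_{P_0}(1)\Big).
$$
Both this ratio and its limit in law have mean one, so the ratios are uniformly integrable. The case $b=1$ shows that $(T-W)/T\to0$ in probability under $P_h$, as it does under $P_0$.

By perfect parity under $P_h$, we can write $\sqrt T\,V^T=\sum_{I<k\le I'}(e_{Y_k}-\hat x)$, where $I/T\to a$ and $I'/T\to b$ in probability. Kolmogorov's maximal inequality lets us replace $I,I'$ by $\lfloor aT\rfloor,\lfloor bT\rfloor$ with an error $o(\sqrt T)$ in probability, however they depend on $(Y_k)$. So $V^T$ converges to $\mathcal N(0,(b-a)\Sigma)$ under every $P_h$, including $h=0$.

**Independence.** The vector $V^T$ depends only on the first $\lfloor bT\rfloor$ inputs and the algorithm's own randomness. Changing measure and using uniform integrability, we get, for every bounded continuous $\psi$,
$$
\mathbb E\Big[\psi(V)\,e^{\langle h,X_b\rangle-\frac b2\sum_c\hat x_ch_c^2}\Big]=\lim\mathbb E_{P_h}\psi(V^T)=\mathbb E\psi(V).
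$$
Equivalently, $\mathbb E[(\psi(V)-\mathbb E\psi(V))e^{\langle h,X_b\rangle}]=0$. The coordinates of $X_b$ sum to zero, so adding a multiple of $\mathbf 1$ to $h$ changes nothing, and this identity holds for all $h\in\mathbb R^m$. By uniqueness of Laplace transforms, $V$ is independent of $X_b$.

**Final step.** It follows that
$$
0=\mathbb E[V\mid X_b]=(1-a/b)X_b-\mathbb E[Q\mid X_b]+\hat x\,\mathbb E[\,|Q|\mid X_b].
$$
Since $Q\ge0$, we obtain $\mathbb E[\,|Q|\mid X_b]\ge(1-a/b)\max_c(-X_{b,c}/\hat x_c)$. Taking expectations and using (5) proves (6). ∎

### B.4 The pacing algorithm

**Proof of Lemma 1.** Let $x^*$ be an optimal allocation in hindsight. The function $y(z)=\frac1T\sum_t\mathbb E[x_t^*\mid z_t=z]$ is feasible for $\Lambda$, because the ray is convex, and $TU(y)=\mathrm{Opt}(P)$. The function $0$ is feasible, and every feasible $y$ has $U(y)\le|w(y)|=w_c(y)/\hat x_c\le\pi_c/\hat x_c$ for all $c$.

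Now take any $y$. Trim it to the ray, and then multiply it by $\min\{1,\rho/S(y)\}$. The result is feasible, and the two operations lose utility at most $\operatorname{exc}(w(y))$ and $(S(y)-\rho)^+/\rho$, respectively. By (2), $\Lambda\ge F(y)+\operatorname{exc}(w(y))$.

Finally, every feasible $y$ satisfies $U(y)=F(y)\le\mathcal L(y,\theta)\le D(\theta)$. ∎

Let $C_0=1+1/\rho+2A$, so that $|g_\theta|\le C_0$ on $\Theta$. The rule of each epoch satisfies $y_j\ge\epsilon/(\epsilon+C_0)$. Its win rates are therefore positive, and Theorem 1 applies to every run.

**Lemma 5.** *Given the history at the start of any epoch, the categories of all later wins of the unstopped Algorithm 2 are i.i.d. with law $\hat x$.*

*Proof.* Divide the wins into blocks, each being a run of Algorithm 1 or a single iteration of the completion step. The size of a block is fixed when it starts. Given the history at that moment, its categories are i.i.d. with law $\hat x$.

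Whether win $i+1$ belongs to a given block, and its position there, are thus determined at the start of that block. Given that history and the earlier categories in the block, its category has law $\hat x$. Summing over blocks shows that $Y_{i+1}$ has law $\hat x$ given $Y_1,\dots,Y_i$. ∎

**Proof of Lemma 2.** Condition on the history at the start of epoch $j$. Write $y,G,\bar D$ for $y_j,G_j,\bar D_j$, write $y',G'$ for $y_{j+1},G_{j+1}$, and put $\phi_i=\phi_{\theta_i,\epsilon/2}$ and $\eta=\epsilon/8$.

**Importance weights.** For every $\theta\in\Theta$,
$$
\int y'g_\theta^-\,dP\le D(\theta)-\mathcal L(y',\theta)\le D(\theta)-F(y').
$$
By convexity of $a\mapsto1/a$, the function $1/y$ is at most the average of $1+g_\theta^-/\epsilon$ over the dual points that define $y$. Lemma 1 gives $\bar D-\Lambda\le G$ and $\Lambda-F(y')\le G'$. Hence
$$
\int\frac{y'}y\,dP\le1+\frac{\bar D-F(y')}\epsilon\le1+\frac{G+G'}\epsilon. \tag{7}
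$$

**Gradient estimates.** Every category reaches exposure $n$. By Lemma 4, the collections $\mathcal Z_1,\dots,\mathcal Z_n$ are therefore independent Poisson processes with intensity $y\,dP$, whatever the throttle did.

The affine function $\mathcal L(\phi_i,\cdot)$ has gradient $d_i=(\rho-S(\phi_i),-w(\phi_i))$, and $\|d_i\|_2^2\le2$. Let $\delta_i=\hat d_i-d_i$. By the mean and variance formulas for Poisson sums, given $\mathcal Z_1,\dots,\mathcal Z_{i-1}$, the vector $\delta_i$ has mean zero and expected squared norm
$$
\int\frac{\phi_i^2}{y}\,(p^2+1)\,dP\le2\int\frac{\phi_i}y\,dP. \tag{8}
$$

**The new gap.** We have $D(\theta_i)-\mathcal L(\phi_i,\theta_i)=\int g_{\theta_i}^-\phi_i\,dP\le\epsilon/2$. Thus
$$
nG'\le\frac{n\epsilon}2+\max_{\theta\in\Theta}\sum_i\langle d_i,\theta_i-\theta\rangle .
$$
Projected gradient descent guarantees $\sum_i\langle\hat d_i,\theta_i-\theta\rangle\le\frac{r^2}{2\eta}+\frac\eta2\sum_i\|\hat d_i\|_2^2$ for every $\theta\in\Theta$. Also, $\langle\sum_i\delta_i,\theta\rangle\le\frac{r^2}{2\eta}+\frac\eta2\|\sum_i\delta_i\|_2^2$, and $\sum_i\langle\delta_i,\theta_i\rangle$ has mean zero. Since the $\delta_i$ are martingale differences,
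$$
n\,\mathbb EG'\le\frac{n\epsilon}2+\frac{r^2}\eta+\eta n+\eta\sum_i\mathbb E\|\delta_i\|_2^2 .
$$
Now use (8), (7) and $r^2=n\epsilon^2$:
$$
\mathbb EG'\le\frac\epsilon2+8\epsilon+\frac\epsilon8+\frac\epsilon4\Big(1+\frac{G+\mathbb EG'}\epsilon\Big)\le9\epsilon+\frac{G+\mathbb EG'}4 .
$$
As $G'$ is bounded, we can rearrange to get $\mathbb EG'\le12\epsilon+G/3$. The initial gap satisfies $G_0\le r+\sqrt2\,r$. The lemma follows by induction, since $12+72/3=72/2$. ∎

**Proof of Lemma 3.** Condition on the history at the start of the epoch. Write $G=G_j$, $w=w(y_j)$ and $\gamma=\gamma(w)\le1$. By Lemma 1, the inequality $F(y_j)\le|w|-\operatorname{exc}(w)$, and the bound $y_j\ge\epsilon/(\epsilon+C_0)$,
$$
\operatorname{exc}(w)\le G,\qquad\Lambda\le G+\gamma,\qquad\Lambda/\gamma\le1+C_0/\epsilon\le C\sqrt n. \tag{9}
$$
The function $F$ is $C_0$-Lipschitz in $L^1(P)$, and $F(0)=0$. The loss rate therefore satisfies
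$$
\Lambda-F(y^\tau)\le\Lambda+C_0|w(y^\tau)| \tag{10}
$$
at all times, and
$$
\Lambda-F(y^\tau)\le G+C_0\sum_c(1-q_c)w_c \tag{11}
$$
during the sampling step.

**Length of the sampling step.** Let this step last time $H\ge n$ and produce $M$ wins. Then $M=2M'+1$, where $M'$ counts the wins before the last run, all of which occur before time $n$.

Choose $c$ with $w_c=\gamma\hat x_c$, and count wins from the start of the epoch. Then $\mathbb EN_c(M')\le nw_c$, and
$$
M'\le\frac{2N_c(M')}{\hat x_c}+\sup_{i\ge0}\Big(i-\frac{2N_c(i)}{\hat x_c}\Big).
$$
By Lemma 5, the supremum is that of a random walk with bounded steps of mean $-1$. Its mean is at most $C$, by Hoeffding's inequality. So $\mathbb EM\le4n\gamma+C$.

Whether a run takes place is decided before it starts, and the sizes of the runs satisfy $\sum\sqrt K\le4\sqrt M$. Theorem 1 thus gives
$$
\gamma\,\mathbb EH\le\mathbb EM+C\sqrt{\mathbb EM}. \tag{12}
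$$

**Loss of the sampling step.** Let $\bar s_c$ denote the exposures at the end of this step, and let $\Delta=\sum_cw_c(n-\bar s_c)^+$. We show that both $\mathbb E\Delta$ and the expected loss of the step are at most $C(nG+\sqrt n)$.

Suppose first that $n\gamma\ge1$. Then $\mathbb EM\le Cn\gamma$ and $\mathbb EH\le Cn$. By compensation, $\mathbb E\sum_cw_c\bar s_c=\mathbb EM$. Hence, by (9) and (12),
$$
\mathbb E\sum_cw_c(H-\bar s_c)=\operatorname{exc}(w)\,\mathbb EH+(\gamma\,\mathbb EH-\mathbb EM)\le C(nG+\sqrt n).
$$
This bounds $\mathbb E\Delta$, because $H\ge\max\{n,\bar s_c\}$. Integrating (11) then bounds the loss.

Suppose instead that $n\gamma<1$. Then $\mathbb EM\le C$ and $\mathbb EH\le C/\gamma$. By (10) and (9), the expected loss is at most $\Lambda\,\mathbb EH+C_0\mathbb EM\le C\sqrt n$. Also, $\Delta\le n|w|\le1+nG$.

**Loss of the completion step.** The rule $y_j$ is used on category $c$ for total time $(n-\bar s_c)^+$. By (10) and (9), the loss rate is then at most $G+\gamma+C_0w_c\le G+Cw_c$. These periods lose at most $mnG+C\Delta$ in total.

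While the bid $1$ is used on category $c$, the win rate is $\pi_c$. By (10) and Lemma 1, the loss rate is at most $C\pi_c$. The expected loss of these periods is thus at most $C$ times the expected number of iterations.

Given the sampling step, the number $J_c$ of points of stream $(y_j,c)$ with exposure in $(\bar s_c,n]$ is Poisson with mean $w_c(n-\bar s_c)^+$. It is independent of the new draws. Category $c$ reaches exposure $n$ within $J_c+1$ draws of $c$. So the expected number of iterations is at most
$$
\sum_c\frac{\mathbb EJ_c+1}{\hat x_c}\le A(\mathbb E\Delta+1).
$$
Adding these bounds, with $n=4^j$, proves the lemma. ∎

**Proof of Theorem 3.** The wins of Algorithm 2 are an initial segment of those of the unstopped algorithm, so Lemma 5 gives perfect parity. Prices are at most $1$, so the budget is respected.

**Total loss.** For the unstopped algorithm, put $l_t=\Lambda-F(y^{\tau_t})\in[0,C]$ and $S_t=S(y^{\tau_t})$. The epochs $j\le\lceil\log_4T\rceil$ cover the time interval $[0,T]$, and $\mathbb E(\tau_T-T)^+\le\sqrt T$. By compensation, nonnegativity of the loss rate, and Lemmas 2 and 3,
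$$
\mathbb E\sum_{t\le T}l_t=\mathbb E\int_0^{\tau_T}\big(\Lambda-F(y^\tau)\big)d\tau\le C\sqrt T+C\sum_{j\le\lceil\log_4T\rceil}\big(4^j\,\mathbb EG_j+2^j\big)\le C\sqrt T .
$$

**Final step.** Let $\sigma\le T$ be the number of auctions after which the algorithm stops. By (2),
$$
\mathrm{Rew}(P)=\mathbb E\sum_{t\le\sigma}U(y^{\tau_t})\ge\Lambda\,\mathbb E\sigma-\mathbb E\sum_{t\le T}l_t+\frac1\rho\,\mathbb E\sum_{t\le\sigma}(S_t-\rho)^+ .
$$
If $\sigma<T$, then $\sum_{t\le\sigma}p_tx_t>\rho T-1$. In all cases, therefore,
$$
\rho(T-\sigma)\le1+\sum_{t\le\sigma}(S_t-\rho)^++\Big|\sum_{t\le\sigma}(p_tx_t-S_t)\Big| .
$$
The last sum is a stopped martingale with steps bounded by $1$, so its absolute value has mean at most $\sqrt T$. Using $\mathrm{Opt}(P)\le T\Lambda$ and $0\le\Lambda\le1$, we conclude that
$$
\mathrm{Opt}(P)-\mathrm{Rew}(P)\le\mathbb E\sum_{t\le T}l_t+\frac{1+\sqrt T}\rho\le C\sqrt T .\qquad∎
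$$
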